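# Optimal Rates for the Private Sparse Generalized Eigenvalue Problem in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private estimation of an $s$-sparse leading generalized eigenvector in $\mathbb R^d$ from $n$ records. This task includes sparse PCA, CCA, FDA and SIR. Hu, Xiang, Liu and Wang obtained error $\tilde O(\frac{s\log d}{n}+\frac{s\log d}{n^2\rho})$ under $\rho$-concentrated differential privacy (CDP), given a good initial vector and Frobenius sensitivity $O(1/n)$. We give a polynomial-time method that needs no initial vector. In their model, with gap $g$ and bounded condition number, its risk is $O(\frac1{g^2n}+\frac{s\log(ed/s)}{g^2n^2\rho})$ under $\rho$-CDP and $O(\frac1{g^2n}+\frac{s^2\log^2(ed/s)}{g^2n^2\epsilon^2})$ under pure $\epsilon$-DP. We prove lower bounds that match up to constants, in both the deterministic and the stochastic setting. The method also works when only the entrywise sensitivity is small. It therefore handles sub-Gaussian CCA, FDA and SIR with a sample size polylogarithmic in $d$.

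## 1 INTRODUCTION

The generalized eigenvalue problem (GEP) asks for the direction maximizing $v^TAv/v^TBv$. Principal component analysis (PCA), canonical correlation analysis (CCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR) all have this form. A differentially private (DP) solver for sparse GEP thus serves all four.

The main theorem of [Hu et al., 2023], their Theorem 8, analyzes a noisy truncated Rayleigh flow. Up to spectral factors, its error with probability $1-\zeta$ is

$$O\Big(\frac{s\log d}{n}+\frac{s\log d\,\log n\,\log(1/\zeta)}{n^2\rho}\Big),\tag{1}$$

provided it starts near the solution. The authors ask whether the $\log n$ factor can be removed, how to initialize privately, and what the sparse lower bound is in the deterministic setting. They also prove an $\epsilon$-DP lower bound, but give no $\epsilon$-DP algorithm.

There is a further limitation. They verify their sensitivity assumption for records with $\|x\|_2\le1$. In CCA, FDA and SIR this forces $\lambda_{\min}(B)\le1/d$, so their sample size condition (their Theorem 7) requires $n\gtrsim sd^2$.

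Our results are as follows.

- We introduce *DP-Localized Relaxation*, which needs no initial vector and runs in polynomial time. It reduces the numerator of the privacy term in (1) to $s\log(ed/s)$. It also attains the optimal rate under pure DP (Theorem 3 and Corollary 1).
- We weaken Frobenius sensitivity to entrywise sensitivity. For sub-Gaussian CCA, FDA and SIR with $d\gg n$ we obtain error $\tilde O(\frac{s}{g^2n}+\frac{s^2}{g^2n^2\rho})$, with no sparsity assumption on $A$ or $B$ (Theorem 4).
- We prove deterministic and stochastic lower bounds for both privacy notions. Under Frobenius sensitivity they match our upper bounds in $n,d,s,g$ and the privacy parameter (Theorem 5).

All proofs are in the supplementary sections.

## 2 RELATED WORK

The closest work is [Hu et al., 2023] and its journal version [Hu et al., 2024], which build on [Tan et al., 2018]. [Chen et al., 2025] report an $(\epsilon,\delta)$-DP method for GEP that converges from any initial vector with nearly optimal error. Removing the warm start is therefore not new in itself. To our knowledge, the constant-factor optimal rates, the pure DP guarantee and the treatment of general GEP under entrywise sensitivity are new.

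For individual models, [Xia et al., 2024] obtain near-optimal $(\epsilon,\delta)$-DP rates for sub-Gaussian SIR, with an extension to sparse PCA, by refining an initial estimate. [Kumar et al., 2026] solve sub-Gaussian sparse PCA under $(\epsilon,\delta)$-DP with $\tilde O(s^4)$ samples when the covariance also has sparse rows. [Chen et al., 2026] give efficient pure DP algorithms for other structured problems, including sparse means, by a sketching method different from ours.

We borrow several ideas:

- The semidefinite relaxation of sparsity is from [d'Aspremont et al., 2007], and replacing a ratio by a parametrized difference is from [Dinkelbach, 1967].
- Perturbing the minimizer of a strongly convex program is due to [Chaudhuri et al., 2011]. It was applied to semidefinite programs by [Chen et al., 2023].
- Shrinking localization appears in [Feldman et al., 2020], and with $\ell_p$ regularizers in [Asi et al., 2021].
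- Output perturbation of an eigenvector under a gap condition was studied by [Gonen and Gilad-Bachrach, 2018].
- Norm-scored exponential mechanisms and packing bounds go back to [Hardt and Talwar, 2010].

## 3 PRELIMINARIES

**Notations:** We assume $d\ge3$, and $c,C$ denote absolute constants. We write $\|\cdot\|_2$ for the Euclidean or operator norm and $|\cdot|_p$ for the entrywise $\ell_p$ norm. The largest operator norm of a principal submatrix of $G$ of order at most $k$ is $\|G\|_{(k)}$. Let $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|_2$. For unit vectors, $\frac12\operatorname{dist}^2(u,v)=1-|\langle u,v\rangle|$, which is the loss in (1) up to the unidentifiable sign.

**Definition 1.** Two datasets are neighbors if they differ by replacing one record. An algorithm is $\epsilon$-DP if its output laws on neighbors have likelihood ratio at most $e^\epsilon$. It is $\rho$-CDP if their Rényi divergence of every order $\alpha>1$ is at most $\alpha\rho$.

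We treat both notions together. *Private at level $\epsilon$* means $\epsilon$-DP in the pure model, and $\rho$-CDP with $\epsilon=\sqrt{2\rho}$ in the CDP model. Put

$$H=s\log(ed/s),\qquad W=\begin{cases}H&\text{in the pure model},\\ \sqrt H&\text{in the CDP model}.\end{cases}$$

**Lemma 1** ([McSherry and Talwar, 2007; Bun and Steinke, 2016])**.**

1. An $\epsilon$-DP algorithm is $\epsilon^2/2$-CDP. An adaptive composition is private at the sum of the levels.
2. Adding $\mathcal N(0,\Gamma^2\epsilon^{-2}I)$ to a vector of $\ell_2$ sensitivity $\Gamma$ is $\epsilon^2/2$-CDP.
3. Sampling with weights $\exp(-\epsilon S/(2\Gamma))$ is $\epsilon$-DP if the score $S$ has sensitivity $\Gamma$.
4. Both privacy inequalities are preserved when pairs of laws are mixed with common weights.
5. On datasets differing in $k$ records, the output laws have KL divergence at most $k\epsilon$ (pure) or $k^2\epsilon^2/2$ (CDP).

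A dataset $D$ determines symmetric matrices $\hat A(D),\hat B(D)$. The target pair $(A,B)$ has generalized eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a leading generalized eigenvector $v$ with $\|v\|_2=1$. In the *deterministic setting* $(A,B)=(\hat A,\hat B)$. In the *stochastic setting* it is a population pair.

Let $\hat\Sigma$ and $\hat\Sigma_{\rm w}$ be the total and within-class centered scatter matrices, divided by $n$. The four models are:

- **PCA:** $(\hat A,\hat B)=(\hat\Sigma,I)$.
- **CCA:** $(\hat A,\hat B)=\frac12(\hat\Sigma-Q\hat\Sigma Q,\ \hat\Sigma+Q\hat\Sigma Q)$. Here a record concatenates the two views and $Q=\operatorname{diag}(I,-I)$. In the other models we set $Q=I$.
- **FDA and SIR** (fixed classes or slices): $(\hat A,\hat B)=(\hat\Sigma-\hat\Sigma_{\rm w},\hat\Sigma)$.

**Assumption 1.** For all neighbors $D,D'$, each $G\in\{\hat A(D)-\hat A(D'),\ \hat B(D)-\hat B(D')\}$ satisfies
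$$\min\{\|G\|_F,\ s\sqrt{\log d}\,|G|_\infty\}\le\Delta .$$

**Assumption 2.** The vector $v$ is $s$-sparse, $0\prec B\preceq LI$, $|\lambda_1|\le1$, and
$$0<g\le\min\{1,\lambda_1-\lambda_2\}\,\lambda_{\min}(B).$$

The parameters $s,g,L,\Delta$ are public, and $\kappa$ denotes the condition number of $B$. The normalization $|\lambda_1|\le1$ is automatic in CCA, FDA and SIR, and otherwise follows by rescaling $\hat A$. Assumption 2 is never used for privacy.

**Theorem 1.** Let the records lie in a convex set $\mathcal X=-\mathcal X=Q\mathcal X$. In all four models, each $G$ in Assumption 1 is a sum of at most four matrices $\pm zz^T/n$ with $z\in2\mathcal X$. Hence Assumption 1 holds with $\Delta=16/n$ on the unit ball, and with $\Delta=16s\sqrt{\log d}/n$ on $[-1,1]^d$.

To measure sampling error, define
$$\|z\|_\diamond=\max\{\langle z,y\rangle:\|y\|_2\le1,\ |y|_1\le\sqrt{2s}\},$$
$$\|G\|_\star=\max\{|\langle G,Y\rangle|:Y\succeq0,\ \operatorname{tr}Y\le1,\ |Y|_1\le2s\}.$$
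With $E_A=\hat A-A$ and $E_B=\hat B-B$, put
$$\omega=\|(\hat A-\lambda_1\hat B)v\|_\diamond,\qquad \tau=\|E_A\|_\star+\|E_B\|_\star .$$
Both vanish in the deterministic setting.

## 4 GENERAL SPARSE CASE

We add no noise to the matrices. Each round solves a stable convex program and releases only one scalar and one sparse vector. The program is localized around the previous estimate, and the round halves the error.

Let $(w,r)=(0,1)$, or let $w$ be an $s$-sparse unit vector and $0<r\le1$. For $Z=(y,Y)$, with $y\in\mathbb R^d$ and $Y$ symmetric, set
$$X(Z)=ww^T+r(wy^T+yw^T)+r^2Y,$$
$$\mathcal K=\{Z:\ Y\succeq yy^T,\ \operatorname{tr}Y\le1,\ |y|_1\le\sqrt{2s},\ |Y|_1\le2s,\ \operatorname{tr}X(Z)=1\}.$$
This set is compact and convex. It contains $(0,e_1e_1^T)$ if $w=0$, and $(0,0)$ otherwise. On $\mathcal K$ we have $X(Z)\succeq(w+ry)(w+ry)^T\succeq0$.

With $p=1+1/\log d$, the regularizer is
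$$\Psi(Z)=\|y\|_2^2+\|Y\|_F^2+\frac{|y|_p^2}{2s}+\frac{|Y|_p^2}{4s^2}.$$
It takes values in $[0,4]$ on $\mathcal K$. Finally, let $f(X)$ be a unit leading eigenvector of $X$ multiplied by the difference between the two largest eigenvalues of $X$. It is well defined up to sign.

**Algorithm 1** (One round). *Input:* $\hat A,\hat B,w,r,\Delta,\epsilon$.

1. Set $\gamma=10^{-4}$, $a=\gamma gr$, $\mu=\gamma^2gr^2$, $\beta=\epsilon/(84\Delta)$ and $\Gamma=15000\Delta/(\gamma^2g)$.
2. Let $\hat F(\lambda)=\min_{Z\in\mathcal K}\langle\lambda\hat B-\hat A,X(Z)\rangle$. Draw $\lambda\in\frac aL\mathbb Z\cap[-2,2]$ with weights $\exp(-\beta|\hat F(\lambda)-4a|)$.
3. Let $\hat Z$ minimize $\langle\lambda\hat B-\hat A,X(Z)\rangle+\mu\Psi(Z)$ over $\mathcal K$.
4. Give $f(X(\hat Z))$ a uniformly random sign. Apply the sparse release of Lemma 5, with parameters $(\Gamma,\epsilon/2)$, to obtain $u$.
5. Return $u/\|u\|_2$, or $e_1$ if $u=0$.

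**Algorithm 2** (DP-Localized Relaxation). *Input:* $\hat A,\hat B,\epsilon$ and a confidence parameter $\ell\ge1$.

1. Set $r_*=9C_0\Delta(W+\ell)/(g\epsilon)$, with $C_0$ from Lemma 7. If $r_*>1/2$, return $e_1$.
2. Set $T=\lfloor\log_2(1/r_*)\rfloor$, $r_j=2^{-j}$ and $w_0=0$.
3. For $j=0,\dots,T-1$, run Algorithm 1 at $(w_j,r_j)$ with level $\epsilon_j=\frac\epsilon3\,2^{-(T-j)/2}$, obtaining $u_j$. Set $w_{j+1}=u_j$ if $\operatorname{dist}(u_j,w_j)\le2r_j$, and $w_{j+1}=w_j$ otherwise.
4. Return $\hat v=w_T$.

We work in real arithmetic and treat these explicit convex programs as solved exactly. By strong convexity, feasible solutions with inverse-polynomial objective error suffice after adjusting constants.

**Theorem 2.** Under Assumption 1, Algorithm 2 is private at level $\epsilon$ in either model. Its running time is polynomial in $d$, $L/\Delta$ and $\epsilon$.

**Theorem 3 (Main theorem).** Let Assumption 2 hold, and let $\ell\ge\log(e\kappa/\zeta)$ with $0<\zeta\le1$. On every dataset with $\tau\le10^{-8}g$, with probability at least $1-\zeta$,

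$$\operatorname{dist}^2(\hat v,v)\le\frac{C\omega^2}{g^2}+\frac{C\Delta^2}{g^2}\cdot\begin{cases}\dfrac{s\log(ed/s)+\ell^2}{\rho}&\text{under }\rho\text{-CDP},\\[2mm] \dfrac{s^2\log^2(ed/s)+\ell^2}{\epsilon^2}&\text{under }\epsilon\text{-DP}.\end{cases}\tag{2}$$

The same bound holds in expectation. Without the condition on $\tau$, both statements hold with $\tau$ in place of $\omega$.

The algorithm does not need to know $\omega$ or $\tau$. Taking $s=d$ covers the low dimensional case. In the model of [Hu et al., 2023], no sample size condition or separate concentration assumption remains.

**Corollary 1.** Let the records be i.i.d., let $\hat A,\hat B$ have Frobenius sensitivity $O(1/n)$, and let $(A,B)=\mathbb E(\hat A,\hat B)$ satisfy Assumption 2. With $\ell=\log(e\kappa)$,

$$\mathbb E\operatorname{dist}^2(\hat v,v)=O\Big(\frac1{g^2n}+\frac{(W+\ell)^2}{g^2n^2\epsilon^2}\Big).\tag{3}$$

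With $\ell=\log(e\kappa/\zeta)$, the bound holds with probability $1-3\zeta$ after multiplying its first term by $\log(e/\zeta)$.

**Remark 1.** The spectral factor omitted from (1) includes $(\lambda_{gap}\operatorname{cr}(k'))^{-2}$, where $\operatorname{cr}(k')$ is a restricted Crawford number. If $0\le\lambda_2<\lambda_1\le1$, then $\lambda_{gap}\le\lambda_1-\lambda_2$ and $\operatorname{cr}(k')\le\sqrt2\lambda_{\max}(B)$. Thus $\lambda_{gap}\operatorname{cr}(k')\le\sqrt2\kappa g$ for the largest admissible $g$. For bounded $\kappa$, (3) therefore improves both terms of (1).

## 5 HIGH DIMENSIONAL STATISTICAL MODELS

We now let each coordinate have constant size, so that $g$ can stay constant as $d$ grows. The Frobenius sensitivity is then of order $d/n$, but the entrywise sensitivity is still small.

**Corollary 2.** In any of the four models, let the records lie in $[-1,1]^d$ and let Assumption 2 hold. Suppose, as in [Hu et al., 2023], that $\|E_A\|_{(k)},\|E_B\|_{(k)}=O(\sqrt{k\log d/n})$ for all $k$. If $n\ge Cs^2\log d/g^2$ and $\ell=\log(e\kappa/\zeta)$, then with probability $1-\zeta$,
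$$\operatorname{dist}^2(\hat v,v)=O\Big(\frac{s\log d}{g^2n}+\frac{s^2(W+\ell)^2\log d}{g^2n^2\epsilon^2}\Big).$$

For sub-Gaussian records, localization also lowers the sensitivity of the later rounds.

**Theorem 4.** Consider CCA, FDA or SIR with i.i.d. records satisfying $\mathbb E\exp(\langle x,u\rangle^2)\le2$ for all unit $u$. In FDA and SIR, let each class have probability at least $p_0$; constants may depend on $p_0$. Let the population pair satisfy Assumption 2, and put $\Lambda=\log(nd/\zeta)$. There is a polynomial-time algorithm, $\rho$-CDP on all datasets, such that if
$$n\ge C\Big(\frac{s^2\Lambda^2}{g^2}+\frac{s^{3/2}\Lambda^{7/2}}{g\sqrt\rho}\Big),$$
then with probability at least $1-\zeta$,
$$\operatorname{dist}^2(\hat v,v)\le C\Big(\frac{s\Lambda^2}{g^2n}+\frac{s^2\Lambda^7}{g^2n^2\rho}\Big).$$

**Remark 2.** For constant $g$, the powers of $s$ and $n$ agree with the SIR lower bound of [Xia et al., 2024, Theorem 1] in dimension $s$. A requirement of roughly $s^2$ samples is expected of polynomial-time methods even without privacy, by planted clique reductions [Berthet and Rigollet, 2013; Gao et al., 2017].

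## 6 LOWER BOUNDS

The lower bounds of [Hu et al., 2023] do not display the gap, and their PCA instances have $g\asymp1/d$. The next result tracks $g$ and includes the deterministic setting.

**Theorem 5.** Let $s\ge2$, $d\ge Cs$, $1/n\le g\le1/4$ and $\epsilon\le cW$. For every PCA algorithm that is private at level $\epsilon$, each of the following classes contains an instance that satisfies Assumption 2 and the stated bound.

(a) Fixed datasets in the unit ball:
$$\mathbb E\operatorname{dist}^2(\hat v,v)\ge c\min\Big\{1,\frac{W^2}{g^2n^2\epsilon^2}\Big\}.$$

(b) Fixed datasets in $[-1,1]^d$, provided $gn\ge s$:
$$\mathbb E\operatorname{dist}^2(\hat v,v)\ge c\min\Big\{1,\frac{s^2W^2}{g^2n^2\epsilon^2}\Big\}.$$

(c) Distributions on the unit ball, with $A$ the covariance:
$$\mathbb E\operatorname{dist}^2(\hat v,v)\ge c\min\Big\{1,\frac1{g^2n}+\frac{W^2}{g^2n^2\epsilon^2}\Big\}.$$

For PCA we have $\kappa=1$, and $\mathbb E\hat\Sigma$ is $(1-1/n)$ times the covariance. So (a) matches (2), and (c) matches (3), up to absolute constants. Part (b) matches (2) up to a factor $\log d$.

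## 7 CONCLUSIONS

Under Frobenius sensitivity and bounded condition number, we determined the optimal error of private sparse GEP up to constants. This holds for CDP and pure DP, and the rate is attained in polynomial time without initialization. The same method handles $d\gg n$ when $B$ depends on the data.

Some questions remain. Our lower bounds use PCA instances, so particular models may admit better spectral factors. A factor $\log d$ separates the bounds on the cube. We do not claim that the term $s^{3/2}/\sqrt\rho$ in Theorem 4, or the term $\ell^2$ under CDP, is optimal. Our constants are large and have not been tuned for practice.

# Supplementary Materials

## A Technical Lemmas

Hölder's inequality gives

$$\|z\|_\diamond\le\sqrt{2s}\,|z|_\infty,\qquad\|G\|_\star\le\min\{\|G\|_2,\ 2s|G|_\infty\}.\tag{4}$$

If $h,y$ lie in the set defining $\|\cdot\|_\diamond$, so do $(h\pm y)/2$. Polarization then gives $|h^TGy|\le2\|G\|_\star$ for symmetric $G$. In particular $\|Gv\|_\diamond\le2\|G\|_\star$. Since $(\hat A-\lambda_1\hat B)v=(E_A-\lambda_1E_B)v$, we get $\omega\le2\tau$.

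**Lemma 2 (Localization).** If $\operatorname{dist}(w,v)\le r$, then $vv^T\in X(\mathcal K)$. Moreover, for all $Z\in\mathcal K$ and symmetric $G$,
$$|\langle G,X(Z)-vv^T\rangle|\le4r\|Gv\|_\diamond+6r^2\|G\|_\star\le14r\|G\|_\star .$$

*Proof.* Choose the sign of $v$ so that $v=w+rh$ with $\|h\|_2\le1$. As $h$ is $2s$-sparse, $(h,hh^T)$ belongs to $\mathcal K$, and its image is $vv^T$. Substituting $w=v-rh$ gives
$$X(Z)-vv^T=r\big(v(y-h)^T+(y-h)v^T\big)+r^2\big(Y+hh^T-hy^T-yh^T\big).$$
Bound each term using the definitions and the polarization inequality. ∎

**Lemma 3 (Curvature).** Under Assumption 2, let $b=v^TBv$ and $\lambda=\lambda_1+t/b$ with $t\ge0$. Then $v^T(\lambda B-A)v=t$, and every $X\succeq0$ of trace one satisfies
$$\langle\lambda B-A,X\rangle\ge t+\frac{g^2(1-v^TXv)-t^2}{g+t}.$$

*Proof.* The first claim follows from $Av=\lambda_1Bv$. Write a unit vector as $u=\alpha v+u_\perp$ with $u_\perp\perp v$. Put $q=u_\perp^TBv/b$ and $u'=u_\perp-qv$. Then $u=(\alpha+q)v+u'$ and $u'^TBv=u'^TAv=0$. Consequently
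$$u'^T(\lambda B-A)u'\ge(\lambda_1-\lambda_2)u'^TBu'\ge g\|u'\|_2^2.$$
Minimizing over $q$ in the second step below,
$$u^T(\lambda B-A)u\ge t(\alpha+q)^2+gq^2+g(1-\alpha^2)\ge\frac{gt}{g+t}\alpha^2+g(1-\alpha^2).$$
Average over the spectral decomposition of $X$ and rearrange. ∎

**Lemma 4 (Rounding).** For symmetric $X,X'$, we have $\operatorname{dist}(f(X),f(X'))\le5\|X-X'\|_2$.

*Proof.* Let $\delta=\|X-X'\|_2$. Let $\sigma,\sigma'$ be the two gaps, and let $u,u'$ be unit leading eigenvectors at angle $\theta\le\pi/2$. Weyl's inequality gives $|\sigma-\sigma'|\le2\delta$. Also
$$\sigma\sin^2\theta\le u^TXu-u'^TXu'\le\langle X-X',uu^T-u'u'^T\rangle\le2\delta\sin\theta .$$
Hence $\|\sigma u-\sigma'u'\|_2\le\sqrt2\sigma\sin\theta+2\delta\le5\delta$. ∎

**Lemma 5 (Sparse release).** For $\Gamma,\epsilon>0$, there is a randomized map from vectors $f$ in the unit ball to $s$-sparse vectors $u$ with three properties.

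1. Its laws on inputs at distance at most $\Gamma$ satisfy the privacy inequality at level $\epsilon$.
2. For every $s$-sparse unit $v$ and $\xi\ge1$, with probability at least $1-e^{-\xi}$,
$$\|u-v\|_2\le3\|f-v\|_2+C\Gamma(W+\xi)/\epsilon .$$
3. It runs in time polynomial in $d$, $1/\Gamma$ and $\epsilon$.

*Proof. CDP model.* Let $u$ keep the $s$ entries of largest magnitude of $z=f+(\Gamma/\epsilon)\phi$, where $\phi\sim\mathcal N(0,I)$. Privacy follows from Lemma 1.

Let $S=\operatorname{supp}u\cup\operatorname{supp}v$. Since $u$ is a best $s$-sparse approximation of $z$, we have $\|u-z_S\|_2\le\|v-z_S\|_2$. Hence $\|u-v\|_2\le2\|z_S-v\|_2$. Apply the tail bound $\Pr(\chi_s^2>2s+3q)\le e^{-q}$ with $q=H+\xi$ to all $\binom ds\le e^H$ supports. With probability $1-e^{-\xi}$ this gives $\max_{|S|\le2s}\|\phi_S\|_2^2\le10(H+\xi)$, and property 2 follows.

*Pure model.* Put $\alpha=\epsilon/(8\Gamma)$ and $\eta=\sqrt s/\alpha$. Let $J$ be the least positive integer with $\eta\sqrt d/J\le\min\{\Gamma/2,1/\alpha\}$. Round $f$ toward zero to $\bar f\in(\eta/J)\mathbb Z^d$. Sample $u$ from the $s$-sparse points of $\eta\mathbb Z^d\cap[-1,1]^d$ with weights $\exp(-2\alpha\|u-\bar f\|_2)$. The score has sensitivity at most $2\Gamma$, which proves property 1.

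For $|S|=s$ we have $\|u-\bar f\|_2\ge|u_S-\bar f_S|_1/\sqrt s$. Also $\sum_{k\in\mathbb Z}e^{-|k-q|}\le4$ for every real $q$. Summing over supports,
$$\sum_ue^{-\alpha\|u-\bar f\|_2}\le e^H4^s.$$
Rounding $v$ toward zero gives a candidate within $s/\alpha$ of $v$. So the normalizing constant is at least $\exp(-2\alpha\|v-\bar f\|_2-2s)$. Using $s\le H$,
$$\Pr(\|u-\bar f\|_2\ge q)\le\exp(-\alpha q+2\alpha\|v-\bar f\|_2+5H).$$
Take $q=2\|v-\bar f\|_2+(5H+\xi)/\alpha$ and use $\|f-\bar f\|_2\le1/\alpha$. This gives property 2.

Finally, $(J/\eta)^2\|u-\bar f\|_2^2$ is a sum of nonnegative integers, one per coordinate. It is at most $4d(J/\eta)^2$, which is polynomially bounded. Dynamic programming over the coordinate, the number of nonzeros and the partial sum counts the candidates at each value. Sample a value with probability proportional to its count times its weight. Then backtrack to a uniform candidate with that value. This samples the law exactly. ∎

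## B Proof of Theorem 1

Inserting $x$ into a group of $m\ge1$ records with mean $\bar x$ adds $\frac m{m+1}(x-\bar x)(x-\bar x)^T$ to the group's scatter matrix. Inserting into an empty group adds zero. In both cases the increment is $zz^T$ with $z\in2\mathcal X$.

A replacement is one deletion and one insertion. So each of $\hat\Sigma$, $Q\hat\Sigma Q$ and $\hat\Sigma_{\rm w}$ changes by two terms $\pm zz^T/n$. Each of $\hat A,\hat B$ involves at most two of these matrices, and coefficients $\frac12$ can be absorbed into $z$. Finally, $\|zz^T\|_F\le4$ on the ball and $|zz^T|_\infty\le4$ on the cube. ∎

## C Proof of Theorem 2

Define the norm
$$N(y,Y)=\max\Big\{\|y\|_2,\ \|Y\|_F,\ \frac{|y|_1}{\sqrt{s\log d}},\ \frac{|Y|_1}{s\sqrt{\log d}}\Big\},$$
which is at most 2 on $\mathcal K$. Since $|w|_1\le\sqrt s$, either branch of Assumption 1 implies, for all $(y,Y)$,

$$|w^TGw|\le\Delta,\qquad|w^TGy|\le\Delta N(y,Y),\qquad r|\langle G,Y\rangle|\le\Delta N(y,Y).\tag{5}$$

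**Lemma 6.** If all neighboring differences $G$ satisfy (5), Algorithm 1 is private at level $\epsilon$.

*Proof.* By (5), for $Z,Z'\in\mathcal K$,

$$|\langle G,X(Z)\rangle|\le7\Delta,\qquad|\langle G,X(Z)-X(Z')\rangle|\le3r\Delta N(Z-Z').\tag{6}$$

As $|\lambda|\le2$, the score in Step 2 has sensitivity at most $21\Delta$. That step is therefore $\epsilon/2$-DP.

Now fix $\lambda$. For $1<p\le2$, the function $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex in $|\cdot|_p$ [Ball et al., 1994]. In dimension at most $d^2$ we have $|\cdot|_1\le e^2|\cdot|_p$. Since $4e^4<220$,
$$\Psi(Z')-\Psi(Z)-\langle\nabla\Psi(Z),Z'-Z\rangle\ge N(Z'-Z)^2/220 .$$

Let $Z,Z'$ be the minimizers in Step 3 on two neighboring datasets. Add their optimality inequalities and use (6):
$$\frac\mu{110}N(Z-Z')^2\le9r\Delta N(Z-Z').$$
Thus $\|X(Z)-X(Z')\|_2\le3rN(Z-Z')\le2970\Delta/(\gamma^2g)$.

By Lemma 4, signs can be chosen so that the rounded vectors satisfy $\|f-f'\|_2\le\Gamma$. Both lie in the unit ball, since $X(Z)$ and $X(Z')$ are positive semidefinite with trace one. Apply Lemma 5 to the pairs $(f,f')$ and $(-f,-f')$, and mix with equal weights. This shows that Step 4 is private at level $\epsilon/2$. Composition finishes the proof. ∎

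The levels in Algorithm 2 sum to at most $\frac\epsilon3\sum_{k\ge1}2^{-k/2}<\epsilon$, and the acceptance test is post-processing. This proves privacy. Each grid has $O(L/(gr_*))=O(L\epsilon/\Delta)$ points, and $1/\Gamma=O(L/\Delta)$. The running time bound follows. ∎

## D Proof of Theorem 3

**Lemma 7.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2 holds, $\xi\ge1$, and
$$\operatorname{dist}(w,v)\le r,\qquad\tau\le\gamma^2g,\qquad\omega\le\gamma^2gr,\qquad\epsilon gr\ge C_0\Delta(W+\xi).$$
Then with probability at least $1-\kappa e^{-\xi}$, the output of Algorithm 1 is within distance $r/2$ of $v$.

*Proof.* Parametrize $\lambda=\lambda_1+t/b$, where $b=v^TBv\ge g$. Then
$$\lambda\hat B-\hat A=\lambda B-A+E_t,\qquad E_t=(\lambda_1E_B-E_A)+(t/b)E_B .$$
For $t\in[0,8a]$ we have $t/b\le8\gamma r$. For these $t$ and all $X\in X(\mathcal K)$, Lemma 2 gives

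$$|\langle E_t,X-vv^T\rangle|\le4r\omega+6r^2\tau+112\gamma r^2\tau\le11\mu.\tag{7}$$

Also $|v^TE_tv|\le\omega+8\gamma r\tau\le2\gamma a$. Since $\mu\le\gamma a$, we obtain $|\langle E_t,X\rangle|\le13\gamma a$.

*The scalar.* By Lemmas 2 and 3, the minimum of $\langle\lambda B-A,X\rangle$ over $X(\mathcal K)$ lies in $[t-t^2/g,\ t]$. Here $t^2/g\le64\gamma a$. Hence
$$|\hat F(\lambda)-t|\le a\qquad\text{for }t\in[0,8a].$$
Lemma 2 also gives $\langle\hat B,X\rangle\ge\lambda_{\min}(B)-15\tau\ge b/(2\kappa)$. So $\hat F$ increases in $t$ with slope at least $1/(2\kappa)$ on the whole line.

The score $|\hat F-4a|$ is therefore at most $2a$ for $t\in[3a,5a]$. At distance $q>0$ from $[0,8a]$ it is at least $3a+q/(2\kappa)$.

In the variable $t$, the grid has spacing $a/M$, where $M=L/b\ge1$. Because $5a/b\le1$, the interval $[3a,5a]$ corresponds to values $\lambda\in[-2,2]$, so it contains at least $M$ grid points. Any interval of length $a$ contains at most $2M$. For large $C_0$ we have $\beta a\ge\xi+4$, and
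$$\Pr(t\notin[0,8a])\le4e^{-\beta a}\sum_{j\ge0}e^{-j\beta a/(2\kappa)}\le12\kappa e^{-\beta a}\le\tfrac12\kappa e^{-\xi}.$$

*The convex program.* Suppose $t\in[0,8a]$, and put $\hat X=X(\hat Z)$. Comparing with a preimage of $vv^T$ gives $\langle\lambda\hat B-\hat A,\hat X-vv^T\rangle\le4\mu$. By (7), $\langle\lambda B-A,\hat X\rangle-t\le15\mu$. Lemma 3 and $t\le g$ now yield
$$1-v^T\hat Xv\le\frac{t^2+30g\mu}{g^2}\le94\gamma^2r^2.$$
Since $\|\hat X\|_F\le1$, we have $\|\hat X-vv^T\|_F^2\le2(1-v^T\hat Xv)\le(14\gamma r)^2$. As $f(vv^T)=\pm v$, Lemma 4 gives $\operatorname{dist}(f(\hat X),v)\le70\gamma r$.

*The release.* Apply Lemma 5 with $\xi+1$ and with the nearer of $\pm v$. Except with probability $\frac12e^{-\xi}$,
$$\operatorname{dist}(u,v)\le210\gamma r+C\Gamma(W+\xi+1)/\epsilon\le r/4,$$
provided $C_0$ is large enough. Normalizing $u$ at most doubles this distance. ∎

*Proof of Theorem 3.* If $r_*>1/2$, the bound is trivial. Otherwise $r_*\le r_T<2r_*$. For $k=T-j\ge1$, the inequality $3\cdot2^{k/2}\ge1+2k$ gives
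$$\epsilon_jgr_j\ge3\cdot2^{k/2}C_0\Delta(W+\ell)\ge C_0\Delta(W+\ell+2k).$$

Let $j^*$ be the first index $j$ at which one of the following occurs:

1. $j=T$;
2. $\omega>\gamma^2gr_j$;
3. neither of these holds, and $\operatorname{dist}(u_j,v)>r_j/2$.

Initially $\operatorname{dist}(w_0,v)=r_0$. If $j<j^*$ and $\operatorname{dist}(w_j,v)\le r_j$, then $\operatorname{dist}(u_j,w_j)\le\frac32r_j$, so $u_j$ is accepted. By induction, $\operatorname{dist}(w_j,v)\le r_j$ for all $j\le j^*$. The acceptance test limits all later movement, so

$$\operatorname{dist}(\hat v,v)\le r_{j^*}+\sum_{j\ge j^*}2r_j\le5r_{j^*}.\tag{8}$$

In the first two cases, $r_{j^*}\le2r_*+\omega/(\gamma^2g)$, which gives (2). By Lemma 7, the third case occurs at $j^*=T-k$ with probability at most $\kappa e^{-\ell-2k}\le\zeta e^{-2k}$. These probabilities sum to less than $\zeta$. The contribution of this case to the expected squared error is at most $25r_T^2\sum_{k\ge1}4^ke^{-2k}=O(r_*^2)$.

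For the last claim, use $\omega\le2\tau$ when $\tau\le\gamma^2g$. Otherwise $\operatorname{dist}^2(\hat v,v)\le2\le C\tau^2/g^2$. ∎

*Proof of Corollary 1.* Apply the Efron–Stein inequality to each entry and sum. This gives $\mathbb E\|E_A\|_F^2\le\frac n2\cdot O(n^{-2})$, and likewise for $E_B$. By McDiarmid's inequality, each Frobenius norm is $O(\sqrt{\log(e/\zeta)/n})$ with probability $1-\zeta$. By (4), $\tau\le\|E_A\|_F+\|E_B\|_F$. Now use the last claim of Theorem 3. ∎

*Proof of Corollary 2.* Since $|G|_\infty\le\|G\|_{(2)}$, (4) gives $\tau=O(s\sqrt{\log d/n})$, which is at most $\gamma^2g$.

Take $y$ in the set defining $\|\cdot\|_\diamond$, and split it into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|y\|_2+|y|_1/\sqrt s<3$. Hence $\omega\le3(\|E_A\|_{(2s)}+\|E_B\|_{(2s)})$. Apply Theorems 1 and 3. ∎

## E Proof of Theorem 4

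*Algorithm.* Split the data into $T=\lceil\log_2n\rceil$ batches of size $m=\lfloor n/T\rfloor$. Take $R^2=C\Lambda$ and $L=1$; the moment condition implies $B\preceq I$. Run the loop of Algorithm 2 from $w_0=0$, using only batch $j$ in round $j$. Before that round, replace by zero every vector of the batch outside
$$\mathcal X_j=\{x:\ |x|_\infty\le R,\ |w_j^Tx|\le R,\ |w_j^TQx|\le R\}.$$
Each round uses the full level $\epsilon=\sqrt{2\rho}$ and the sensitivity parameter
$$\Delta_j=16R^2\sqrt{\log d}\,(\sqrt s+r_js)/m .$$

*Privacy.* By Theorem 1, each of $|w_j^TGw_j|$, $|Gw_j|_\infty$ and $|G|_\infty$ is at most $16R^2/m$. So (5) holds with $\Delta_j$, and Lemma 6 applies. Changing one record changes the conditional law of only one round. The whole procedure is therefore $\rho$-CDP.

*Accuracy.* Condition on the earlier rounds, so that $w_j$ is fixed and batch $j$ is independent of it. We have $\Pr(|\langle x,u\rangle|>R)\le2e^{-R^2}$ for unit $u$. Hence no record is altered, except with probability $\zeta/(4T)$.

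Fix unit vectors $u,u'$. For the unaltered batch, $u^T\hat Au'$ and $u^T\hat Bu'$ are functions of a bounded number of sample means. The averaged variables are products of class indicators and at most two projections of $x$, so they have bounded sub-exponential norms. The functions are Lipschitz near the population values, because their only denominators are class frequencies.

Apply Bernstein's inequality with a union bound over $u,u'\in\{e_1,\dots,e_d,v\}$. Except with probability $\zeta/(4T)$, all these forms have error $O(\sqrt{\Lambda/m})$. By (4), the batch then satisfies
$$\tau\le Cs\sqrt{\Lambda/m},\qquad\omega\le C\sqrt{s\Lambda/m}.$$

Since $\kappa\le1/g\le n$, we can choose $\xi=C\Lambda$ with $\kappa e^{-\xi}\le\zeta/(2T)$. Then
$$\Delta_j(W+\xi)\le C\Lambda^{5/2}(s+r_js^{3/2})/m .$$
We have $m\ge cn/\Lambda$. The assumed sample size therefore ensures the last three hypotheses of Lemma 7 whenever
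$$r_j\ge\bar r:=\frac Cg\Big(\sqrt{\frac{s\Lambda}m}+\frac{s\Lambda^{5/2}}{m\sqrt\rho}\Big).$$
By induction and a union bound, all such rounds succeed with probability at least $1-\zeta$. Since $r_T\le1/n\le\bar r$, the argument for (8) gives $\operatorname{dist}(\hat v,v)\le5\bar r$. ∎

## F Proof of Theorem 5

We use [Massart, 2007, Lemma 4.10]. For $d'\ge4k$, there is a family of weight-$k$ vectors in $\{0,1\}^{d'}$ with pairwise Hamming distance greater than $k/2$ and log-cardinality at least $0.233k\log(d'/k)$.

Take $k=\lfloor s/2\rfloor$. Let $u_0$ equal $k^{-1/2}$ on the first $k$ coordinates and zero elsewhere. Place the family on the other $d-k$ coordinates and scale it by $k^{-1/2}$. This gives a set $\mathcal U$ of unit vectors with pairwise distances at least $1/\sqrt2$. Since $d\ge Cs$, we have $\log|\mathcal U|\ge\max\{H/30,\log16\}$.

*Parts (a) and (b).* Set $\nu=1$ for (a) and $\nu=k$ for (b). Put
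$$n_1=\Big\lceil\frac{gn}{2\nu}\Big\rceil\le\frac{gn}\nu\le\frac n4,\qquad m=\min\Big\{n_1,\Big\lfloor\frac W{240\epsilon}\Big\rfloor\Big\}\ge1 .$$
For $u\in\mathcal U$, let $D_u$ consist of $n_1$ pairs $\pm\sqrt\nu\,u_0$, then $m$ pairs $\pm\sqrt{\nu/2}\,(u_0+u)$, and then zeros. These records lie in the required set and have mean zero.

The covariance is supported on the span of $u_0$ and $u$, where it equals
$$\frac\nu n\begin{pmatrix}2n_1+m&m\\m&m\end{pmatrix}.$$
Its gap is at least $2\nu n_1/n\ge g$, and its trace is at most $4g\le1$. Its leading eigenvector is the $s$-sparse vector $v_u=u_0\cos\vartheta+u\sin\vartheta$, where $\tan2\vartheta=m/n_1\le1$. Thus $\sin\vartheta\ge m/(2\sqrt2n_1)$, and
$$\operatorname{dist}(v_u,v_{u'})\ge m/(4n_1)\qquad(u\ne u').$$

Any two of these datasets differ in $2m$ records. By Lemma 1, their output laws have KL divergence at most $2m\epsilon$ (pure) or $2m^2\epsilon^2$ (CDP). In either model this is at most $\frac14\log|\mathcal U|$. By Fano's inequality, on some $D_u$ the error is at least $m/(8n_1)$ with probability at least $\frac12$. Since $m/n_1\ge c\min\{1,\nu W/(gn\epsilon)\}$, both parts follow.

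*Part (c), privacy term.* Take $\nu=1$ and draw $n$ records uniformly with replacement from $D_u$. Using the same indices for $u$ and $u'$ couples the two samples so that they differ in $K\sim\operatorname{Bin}(n,2m/n)$ records. Here $\mathbb EK=2m$ and $\mathbb EK^2\le6m^2$. By joint convexity, the output laws have KL divergence at most $2m\epsilon$ (pure) or $3m^2\epsilon^2$ (CDP). The same application of Fano's inequality gives the privacy term.

*Part (c), sampling term.* Let $x$ be a uniform sign times one of
$$e_1,\quad e_2,\quad\tfrac{e_1+e_2}{\sqrt2},\quad\tfrac{e_1-e_2}{\sqrt2},$$
with respective probabilities $\frac14+\frac g2$, $\frac14-\frac g2$, $\frac14+\theta$ and $\frac14-\theta$. The nonzero block of the covariance is
$$\begin{pmatrix}(1+g)/2&\theta\\\theta&(1-g)/2\end{pmatrix},$$
whose gap is at least $g$.

Take $\theta=\pm\theta_0$ with $\theta_0=\frac18\min\{g,n^{-1/2}\}$. The two leading eigenvectors make angles $\pm\frac12\arctan(2\theta_0/g)$ with $e_1$, so their distance is at least $c\theta_0/g$. The two product laws have KL divergence
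$$2n\theta_0\log\frac{1/4+\theta_0}{1/4-\theta_0}\le32n\theta_0^2\le\tfrac12 .$$
Le Cam's two-point inequality gives risk at least $c\min\{1,1/(g^2n)\}$. Taking the worse of the two constructions proves (c). ∎
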